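# How Well Can Dual-Treatment Samples Be Labeled? Minimax Rates Under Selective Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Under selective confounding, the outcome of the desired treatment is recorded only for cases that receive it, and some confounders only for cases that do not. The error bounds of Kiani et al. for this setting contain a label error, which variation in decision policies is expected to make small. We determine, up to constants, the smallest worst-case label error achievable by any estimator and any policies fixed in advance.

We work within one stratum of the observed covariates, with $n$ cases from locations that share a population and each give the desired treatment to a non-negligible share of cases. Outcomes are bounded, the $q$ hidden confounders have a density bounded above and below on a cube, and the risk is $\beta$-Hölder. With enough locations and no bound on the effect of a reversed decision, the optimal squared error is $n^{-2\beta/(2\beta+2q)}$ for arbitrary policies and $n^{-2\beta/(2\beta+2q+1)}$ for monotone policies. For monotone functions of nonnegative linear scores it is only $(\log n)^{-2\beta}$ when $q\ge2$. We also find the sharp dependence on the number of locations, their disagreement, the diversity of their scores and the effect of reversal.

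## 1 Introduction

A child welfare agency learns what happens to a child at home only if it leaves the child there. It often assembles a detailed file only if it removes the child. Kiani et al. [1] call this pattern *selective confounding*. They propose to learn from *dual-treatment samples*, such as children who are removed and quickly returned. These samples have complete files, so once they are labeled with an estimated in-home outcome, two-stage counterfactual learners can be trained on them.

Both theorems of [1] contain an additive term $\mathbb E[\Delta(x,Z)^2\mid X=x]$, the error of these labels. No bound on this term is given. The authors argue that slightly different policies across locations make labeling feasible, and they regard it as a much easier task than the original prediction problem. However, a label must connect the file with the in-home outcome, and no record contains both.

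This paper determines how small the label term can be made. We let the analyst choose the estimator and also the policy of every location, so our lower bounds apply to whichever policies in a class an agency happens to use. In the smooth model of Section 2, with enough locations, no limit on their disagreement and no bound on the effect of reversal, the optimal rates are as follows.

| Setting | Squared label error |
|---|---|
| Files recorded for everyone (classical [20]) | $n^{-2\beta/(2\beta+q)}$ |
| Selective confounding, arbitrary policies | $n^{-2\beta/(2\beta+2q)}$ |
| Selective confounding, monotone policies | $n^{-2\beta/(2\beta+2q+1)}$ |
| Nonnegative linear scores, $q\ge2$ | $(\log n)^{-2\beta}$ |
| One sum score shared by all locations, $q\ge 2$ | $1$ |

Selective recording thus doubles the effective dimension, and monotonicity adds one more. Additive scoring rules out every polynomial rate. Each lower bound is matched by explicit policies together with a least-squares estimator that is not told what the policies are.

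The lower bounds concern the label error and the first-stage regression of [1]. They limit what its two guarantees can deliver under any replacement of the labeling step. They are not lower bounds for the final target, which can be much easier to estimate (Section 5).

## 2 Setup

**Selective Confounding:** A case is kept ($T=a_1$), removed ($T=a_2$), or removed and then returned on review ($T=a_3$). The bounds of [1] are conditional on the observed covariates. We therefore fix a stratum $X=x$, count only its cases, and drop $x$ from the notation. The hidden confounders are $Z\in[0,1]^q$. Write $\mu(z)=\mathbb E(Y_{a_1}\mid Z=z)$, and let $\nu=\mathbb E\,Y_{a_1}$ be the final target.

**Data:** A *design* consists of at most $L$ locations. Location $l$ has $n_l$ cases, with $\sum_l n_l\le n$, a removal policy $r_l:[0,1]^q\to[0,1]$, and a reversal probability $\pi_l:[0,1]^q\to[0,1]$. All of these are fixed in advance. Cases $(Z,Y_{a_1},Y_{a_2},Y_{a_3})$ are drawn independently from one population $P$. Given the case, the treatments $a_1,a_2,a_3$ have probabilities
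$$1-r_l(Z),\qquad r_l(Z)(1-\pi_l(Z)),\qquad r_l(Z)\pi_l(Z).$$
We observe $l$, $T$ and $Y=Y_T$. We observe $Z$ only if $T\ne a_1$.

**Assumptions:** Fix $\beta>0$ and $\epsilon\in(0,1/4]$. Let $\tau,\eta\in(0,1]$ with $n\eta^2\ge1$.

- *Regularity:* Outcomes lie in $[0,1]$, and $Z$ has a density $p$ with $1/2\le p\le2$.
- *Smoothness:* The partial derivatives of $\mu$ of order at most $\lceil\beta\rceil-1$ are bounded by 1. Those of top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant 1.
- *Effect of reversal:* $|\mathbb E(Y_{a_3}\mid Z)-\mu(Z)|\le\tau$. This is no restriction when $\tau=1$.
- *Acceptance:* $\int(1-r_l)\,dz\ge\epsilon$ for every $l$. Deterministic policies are allowed.
- *Disagreement:* $\sup_z|r_l(z)-r_{l'}(z)|\le\eta$ for all $l,l'$. This is no restriction when $\eta=1$.

The first three conditions define the class of populations $\mathcal P_\tau$. The last two constrain the design.

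**Decision Policies:** We consider three nested classes.

- $\mathcal A$ contains all measurable policies.
- $\mathcal M$ contains the policies that are nondecreasing in each coordinate.
- $\mathcal S_\theta$, for $\theta\in[0,1]$, contains the *scorecards* $F(w^\top z)$ with $F$ nondecreasing and $w\in[1-\theta,1]^q$.

Each location may have its own $F$ and $w$. At $\theta=1$ all nonnegative directions are available. At $\theta=0$ every location uses the sum of the coordinates.

**Label Error:** A label rule uses the data to produce a bounded function $\hat Y(z,y)$, which is applied to the file and outcome of a new dual-treatment sample. Its error is
$$\Delta(z)=\mathbb E\big[\hat Y(z,Y_{a_3})\mid Z=z,\ \text{data}\big]-\mu(z).$$
This is the quantity $\Delta$ of [1], read conditionally on the sample used to fit the rule. For a policy class $\mathcal C$, define
$$R(\mathcal C)=\inf_{\text{designs with all }r_l\in\mathcal C}\ \ \inf_{\hat Y}\ \sup_{P\in\mathcal P_\tau}\ \mathbb E\int\Delta^2\,p\,dz .$$
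The rule may depend on the design. Under the positivity assumption of [1], averaging $\Delta^2$ over dual-treatment samples alone changes the error by at most a constant factor.

**Miscellaneous notation:** $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2([0,1]^q,dz)$, and $|\cdot|$ is the Euclidean norm. We write $\mathbb I_{a_1}$ and $\mathbb I_{\ne a_1}$ for treatment indicators. Constants, including those in $\lesssim$ and $\asymp$, depend only on $(q,\beta,\epsilon)$ unless stated otherwise.

## 3 Related Work

Several settings allow confounders to be partly unavailable. Under runtime confounding [2] they are present during training. With selectively deconfounded data [3] they are revealed for some labeled cases. Both settings supply records that contain the outcome and the confounder together. Structure-agnostic lower bounds [6] take the accuracy of nuisance estimates as given, whereas we ask what accuracy is attainable.

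Variation among decision-makers is used for selective labels in [4], and is treated as an instrument by Chen, Li and Mao [5]. There the hidden variables are never recorded, and risk as a function of them is not estimated. Our estimator is a form of Goodman's ecological regression [7], or of sieve two-stage least squares [8]. Standard minimax theory for such inverse problems assumes a degree of ill-posedness [9]. We derive the best degree that a class of policies permits.

Parts of our rates have counterparts elsewhere. Doubling of the dimension occurs in locally private and communication-limited density estimation [10, 11, 12], and Theorem 1 is an analogue of those results. The dependence on $L$ comes from a classical width argument [13]. The exponent in Theorem 2 also arises when inverting the hemispherical transform [14], where the half-spaces need not be monotone. Severe instability from a restricted set of directions is well known in tomography [17], and [18] studies minimax estimation of a measure from limited-angle projections. We borrow chains and antichains of grid cells from work on monotone functions [15, 16], and Ehrenpreis cutoff functions from analysis [19, §1.4].

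The closest work is [1], and we know of no rate for its label error there or since. The main new steps are a staircase construction that is optimal among monotone policies at every level of disagreement, and a lower bound for scorecards that is sharp jointly in $n$, $\eta$ and $\theta$.

## 4 Methodology

We first examine the labels used in [1]. We then give our estimator and the three minimax theorems. Proofs are in the Appendix.

### 4.1 Standard Labels

The observed label $\hat Y(z,y)=y$ has squared error at most $\tau^2$. The estimated label of [1] regresses the kept outcomes on $X$, so it is constant within a stratum. Its squared error is therefore at least $\operatorname{Var}\mu(Z)$, whatever the policies and the sample size.

### 4.2 Location Regression

A consistent label has to compare locations. The comparison rests on the identity
$$\mathbb E_l\big[\mathbb I_{a_1}Y+\mathbb I_{\ne a_1}\mu(Z)\big]=\nu\qquad\text{for every location }l.$$
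Imputing the correct risk for removed cases gives every location the same mean. Algorithm 1 looks for a function with this property.

> **Algorithm 1: Location Regression**
>
> **Input:** the data, and an orthonormal basis $\phi=(\phi_1,\dots,\phi_K)^\top$ of a function space $V$.
>
> 1. In each location, compute the sample means $\hat y_l$ of $\mathbb I_{a_1}Y$ and $\hat g_l$ of $\mathbb I_{\ne a_1}\phi(Z)$.
> 2. Let $(\hat\nu,\hat b)$ minimize $\sum_l(\hat y_l+\hat g_l^\top b-\nu')^2$ over $(\nu',b)$.
>
> **Return:** the label $\hat\mu(z)=\hat b^\top\phi(z)$, clipped to $[0,1]$.

**Proposition 1.** *Suppose there are $L'$ locations with $n_0$ cases each, and let $\bar r$ be their average policy. Assume that $\sup_z|\phi(z)|\le C_0K$, that every $r_l-\bar r$ lies in $V$, and that for some $\sigma>0$*
$$\frac1{L'}\sum_l\langle r_l-\bar r,f\rangle^2\ge\sigma^2\|f\|^2\qquad\text{for all }f\in V.\tag{1}$$
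*Then, with constants depending only on $C_0$,*
$$\mathbb E\int(\hat\mu-\mu)^2p\ \lesssim\ \inf_{f\in V}\|\mu-f\|^2+\frac1{n_0\sigma^2}+L'e^{-cn_0\sigma^2}.$$

Here $\sigma$ measures how much the policies vary in the least explored direction of $V$.

In each theorem below, the upper bound is attained by the observed label or by Algorithm 1. The designs used satisfy $1/4\le r_l\le3/4$. Taking $\pi_l=1-1/(8r_l)$ then gives every treatment probability at least $1/8$ and makes the probability of final removal the same in all locations, as [1] assumes. At $\tau=1$, the theorems also give the minimax rates for estimating the first-stage regression $\mu$.

#### 4.2.1 Arbitrary Policies

**Theorem 1.** *Under the assumptions of Section 2,*
$$R(\mathcal A)\asymp\min\Big\{\tau^2,\ \ L^{-2\beta/q}+(n\eta^2)^{-\frac{2\beta}{2\beta+2q}}\Big\}.$$

With binary outcomes, each location reveals only one linear functional of $\mu$. This produces the term in $L$, which no number of cases can reduce. The term in $n$ shows that disagreement $\eta$ leaves an effective sample size of $n\eta^2$.

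#### 4.2.2 Monotone Policies

The policies that attain Theorem 1 sometimes make removal less likely when a risk factor worsens. Excluding this has an exact cost.

**Theorem 2.** *Under the assumptions of Section 2,*
$$R(\mathcal M)\asymp\min\Big\{\tau^2,\ \ L^{-2\beta/q}+(n\eta^2)^{-\frac{2\beta}{2\beta+2q}}+(n\eta)^{-\frac{2\beta}{2\beta+2q+1}}\Big\}.$$

The last term appears because the average oscillation of a monotone policy over the cells of a grid is at most of the order of the mesh. It exceeds the preceding term exactly when $\eta>n^{-1/(2\beta+2q+2)}$. Below this level of disagreement, monotonicity costs only a constant factor. The optimal policies are staircases that stay within $\eta$ of one another and differ in where and how they climb.

#### 4.2.3 Scorecard Policies

**Theorem 3.** *Under the assumptions of Section 2, let $q\ge2$ and $\theta\in[0,1]$. Put $\Lambda=\log(n\eta^2)/\log(2/\theta)$, with $\Lambda=0$ if $\theta=0$. Then*
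$$R(\mathcal S_\theta)\asymp\min\Big\{\tau^2,\ \ L^{-2\beta/q}+(1+\Lambda)^{-2\beta}\Big\}.$$

The constants do not depend on $\theta$. The logarithmic barrier remains when every case has its own decision-maker and every policy is known exactly. Its proof uses neither the monotonicity of $F$ nor any structure in $z_3,\dots,z_q$. One additively scored pair of hidden factors is enough to cause it.

## 5 Examples

**Required sample sizes:** Take three hidden factors, Lipschitz risk, $\tau=\eta=1$ and a fixed $\theta>0$. Root mean squared label error $\delta$ requires order $\delta^{-5}$ cases if all files are recorded. Under selective confounding it requires order $\delta^{-3}$ locations. It also requires order $\delta^{-8}$ cases with arbitrary policies, $\delta^{-9}$ with monotone policies, and $\exp(\Theta(1/\delta))$ with scorecards.

**Locations that differ only in strictness:** In the simulation of [1], every policy depends on the relevant hidden confounders through their sum, which is the form of $\mathcal S_0$. For uniform $Z$ the obstruction is explicit. By symmetry, the binary outcomes with risks $1/2\pm(z_1-z_2)/4$ generate the same data under every such design.

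**The target can be much easier than the label:** Averaging $\mathbb I_{a_1}Y+\mathbb I_{\ne a_1}\hat\mu(Z)$ over $n$ fresh cases estimates $\nu$ with mean squared error at most $1/n+\mathbb E\int(\hat\mu-\mu)^2p$. There is no converse. The constant policy $1/2$ belongs to all three classes, and under it twice the mean of $\mathbb I_{a_1}Y$ has mean squared error at most $1/n$. Yet in this randomized trial the worst-case label error is of order $\tau^2$, by Theorem 1 with $L=1$.

## 6 Summary

For Hölder risk within a covariate stratum, we found the minimax order of the label error in [1] under arbitrary, monotone and scorecard policies. For fixed $\tau$, that term cannot reach the parametric rate under any admissible design. Faster worst-case guarantees for the target must therefore avoid the mean squared label error. Our optimal policies depend on $n$ and serve only to show that the lower bounds are tight. We have not treated policies that adapt to earlier outcomes, or smoothing across continuous observed covariates.

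## Appendix: Proof of Theorems

### A.1 Tools for the lower bounds

Fix any design and any label rule. It suffices to prove a lower bound of order $\min(\tau^2,\rho)$ separately for each summand $\rho$ in the stated rate.

For $|f|\le1/4$, define $P_f$ as follows. The variable $Z$ is uniform, $Y_{a_1}$ is Bernoulli with mean $1/2+f(Z)$, and $Y_{a_2},Y_{a_3}$ are fair coins independent of everything else. Let $\mathbb P_f$ be the law of the data. Under $P_f$ we have $\Delta=\hat f-f$, where $\hat f(z)=\frac12(\hat Y(z,0)+\hat Y(z,1)-1)$ depends only on the data.

On $\{T\ne a_1\}$, the law of a record does not depend on $f$. The two remaining records at location $l$ have probabilities $\frac12\int(1-r_l)\pm\langle1-r_l,f\rangle$, each at least $\epsilon/4$. Bounding the Kullback–Leibler divergence by the chi-square divergence and summing over cases gives
$$\mathrm{KL}(\mathbb P_f,\mathbb P_{f'})\le\frac8\epsilon\sum_l n_l\langle1-r_l,f-f'\rangle^2.\tag{2}$$

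We use Le Cam's and Assouad's methods [21] in the following form. For any measurable set $Q$,
$$\mathbb E_f\!\int_Q(\hat f-f)^2+\mathbb E_{f'}\!\int_Q(\hat f-f')^2\ \ge\ \frac12\Big(1-\sqrt{\mathrm{KL}(\mathbb P_f,\mathbb P_{f'})/2}\Big)\int_Q(f-f')^2.\tag{3}$$
Indeed, the two losses always sum to at least $\frac12\int_Q(f-f')^2$. Integrate this against the minimum of the two laws and apply Pinsker's inequality.

*Amplitude.* Suppose $\Psi$ is smooth and $|\partial^\alpha\Psi|\lesssim m^{|\alpha|}$ for $|\alpha|\le\lceil\beta\rceil$, where $m\ge1$. Put
$$A=c\min(\tau,m^{-\beta}).\tag{4}$$
For small enough $c$, we have $|A\Psi|\le\tau/4$ and $P_{\pm A\Psi}\in\mathcal P_\tau$. The Hölder condition follows from $\min(1,mt)\le(mt)^{\beta-\lceil\beta\rceil+1}$.

**Lemma 1.** *Any system of at most $M/2$ homogeneous linear equations has a solution $s\in[-1,1]^M$ with at least $M/2$ coordinates equal to $\pm1$.*

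*Proof.* Take an extreme point of the set of solutions in the cube. If more than $M/2$ of its coordinates were in $(-1,1)$, some nonzero solution would be supported on them. Adding and subtracting a small multiple of it would contradict extremality. ∎

### A.2 Lower bounds in Theorems 1 and 2

Divide the cube into the $m^q$ cells $Q=(i+[0,1]^q)/m$, for $i\in\{0,\dots,m-1\}^q$. Fix a three-dimensional space of smooth functions compactly supported in $(0,1)^q$. For each $Q$, choose an element $\psi$ of unit norm such that $\psi_Q(z)=\psi(mz-i)$ is orthogonal to both $1$ and $r_1$. Then
$$\|\psi_Q\|^2=m^{-q},\qquad\int|\psi_Q|\le m^{-q}.$$
With $A$ as in (4), put $f_s=A\sum_Qs_Q\psi_Q$. The derivative bounds are uniform because the space is finite-dimensional, so $P_{f_s}\in\mathcal P_\tau$ for all $s\in[-1,1]^{m^q}$.

*The term in $L$.* Take $m=\lceil(2L)^{1/q}\rceil$. Lemma 1 gives an $s$ with $\langle1-r_l,f_s\rangle=0$ for all $l$ and $\|f_s\|^2\ge A^2/2$. By (2) and (3), the risk at $f_s$ or at $-f_s$ is at least $A^2/2\asymp\min(\tau^2,L^{-2\beta/q})$. This holds for every design, so it also applies to Theorem 3.

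*The terms in $n$.* Let $o_{lQ}\le2\eta$ be the oscillation (supremum minus infimum) of $r_l-r_1$ on $Q$. The two orthogonality relations give
$$|\langle1-r_l,\psi_Q\rangle|=|\langle r_l-r_1,\psi_Q\rangle|\le m^{-q}o_{lQ}.$$
Clearly $m^{-q}\sum_Qo_{lQ}^2\le\gamma$ with $\gamma=4\eta^2$.

For monotone policies we may also take $\gamma=4q\eta/m$. To see this, group the cells into diagonal chains $i,\ i+(1,\dots,1),\dots$. There are at most $qm^{q-1}$ chains. The oscillation of a monotone policy on a cell is the difference of its values at the top and bottom corners. Along a chain these differences telescope to at most 1. Hence $\sum_Qo_{lQ}\le2qm^{q-1}$, and multiplying by $2\eta$ proves the claim.

Now let $s$ be uniform on $\{\pm1\}^{m^q}$. By (2), flipping $s_Q$ gives a divergence of at most
$$D_Q=\frac{32}\epsilon A^2m^{-2q}\sum_ln_lo_{lQ}^2.$$
Its average over $Q$ is at most $(32c^2/\epsilon)\,n\gamma\,m^{-2\beta-2q}$. For the two values of $\gamma$, choose respectively
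$$m=\big\lceil(n\eta^2)^{1/(2\beta+2q)}\big\rceil,\qquad m=\big\lceil(n\eta)^{1/(2\beta+2q+1)}\big\rceil.$$
If $c^2\le\epsilon/(256q)$, the average of $D_Q$ is at most $1/2$ in both cases.

Apply (3) on each cell $Q$ to the pairs of sign vectors that differ only at $Q$. By Jensen's inequality, the risk averaged over $s$ is at least
$$A^2m^{-q}\sum_Q\big(1-\sqrt{D_Q/2}\big)\ge A^2/2.$$
The two choices of $m$ give the two terms in $n$. ∎

### A.3 Lower bound in Theorem 3

Put $u=(z_1+z_2)/2$ and $v=(z_1-z_2)/2$. The square $[1/4,3/4]\times[-1/4,1/4]$ in $(u,v)$ lies inside the domain. For fixed $z_3,\dots,z_q$, each scorecard is a bounded function of $u+\kappa v$, where
$$\kappa=\frac{w_1-w_2}{w_1+w_2},\qquad|\kappa|\le\frac{\theta}{2-\theta}\le\theta.$$
If $w_1=w_2=0$, take $\kappa=0$. Let $N=\lceil\beta\rceil+1+\lceil\Lambda\rceil$. We construct a perturbation $\Psi=\chi(u)\omega(v)$.

*The factor $\chi$.* Fix a smooth probability density $\varphi$ supported in $[-1/16,1/16]$, and let $C_1=\int|\varphi'|$. Let $\chi$ be the indicator of $[5/16,11/16]$ convolved with $N$ copies of $N\varphi(N\cdot)$. Then $\chi$ is supported in $[1/4,3/4]$ and equals 1 on $[3/8,5/8]$. Placing each derivative on a different copy gives
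$$|\chi^{(j)}|\le(C_1N)^j\qquad(0\le j\le N).$$

*The factor $\omega$.* Split $[-1/4,1/4]$ into $B$ blocks of length $\ell$, where the constant $B$ is chosen so that $eC_1\ell\le1/4$. Split each block into $4N$ equal intervals. Inside each interval place a rescaled copy of a fixed smooth bump of height 1. Let $\omega$ be a combination of these $4BN$ bumps, with coefficients in $[-1,1]$, such that:

- on each block, $\omega$ is orthogonal to all polynomials of degree less than $N$;
- $\langle1-r_1,\chi\omega\rangle=0$.

These are $BN+1\le2BN$ equations. By Lemma 1 we can make at least half of the coefficients $\pm1$. Then $\|\Psi\|\gtrsim1$ and $|\partial^\alpha\Psi|\lesssim N^{|\alpha|}$ for $|\alpha|\le\lceil\beta\rceil$.

Let
$$\Omega(v)=\int_{-\infty}^v\frac{(v-t)^{N-1}}{(N-1)!}\,\omega(t)\,dt,$$
so that $\Omega^{(N)}=\omega$. Completed blocks contribute zero to this integral. Hence $\Omega$ is supported in $[-1/4,1/4]$, with $|\Omega|\le\ell^N/N!$ and $|\Omega'|\le\ell^{N-1}/(N-1)!$. Since $N^N/N!\le e^{N-1}$,
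$$|\chi^{(N-1)}\Omega'|\le4^{-(N-1)},\qquad|\chi^{(N)}\Omega|\le4^{-N}.\tag{5}$$

*Every location is nearly blind to $\Psi$.* Let $\kappa,\kappa'$ be the slopes of $r_l,r_1$. Put $h_j=\sum_{i=0}^j\kappa^i\kappa'^{\,j-i}$, so that $|h_j|\le(j+1)\theta^j$. The remainder of $t^N$ on division by $(t-\kappa)(t-\kappa')$ is $h_{N-1}t-\kappa\kappa'h_{N-2}$. Therefore, for some constant-coefficient differential operator $\mathcal D$,
$$\partial_v^N=(\partial_v-\kappa\partial_u)(\partial_v-\kappa'\partial_u)\mathcal D+h_{N-1}\partial_u^{N-1}\partial_v-\kappa\kappa'h_{N-2}\partial_u^N.$$

Apply this to $\chi(u)\Omega(v)$. The left side becomes $\Psi$. For smooth compactly supported $G$, the function $(\partial_v-\kappa\partial_u)G$ integrates to zero along every line $u+\kappa v=\text{const}$, and likewise for $\kappa'$. The two factors commute, so the first term on the right is orthogonal to both $r_l$ and $r_1$.

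For the other two terms we use $|r_l-r_1|\le\eta$ and (5):
$$|\langle1-r_l,\Psi\rangle|=|\langle r_l-r_1,\Psi\rangle|\le2\eta N(\theta/4)^{N-1}\le2\eta(\theta/2)^{N-1}.$$

Take $A$ from (4) with $m=N$. By (2) and the choice of $N$,
$$\mathrm{KL}(\mathbb P_{A\Psi},\mathbb P_{-A\Psi})\le\frac{128c^2}{\epsilon}\,n\eta^2(\theta/2)^{2(N-1)}\le\frac12$$
when $c^2\le\epsilon/256$. This includes $\theta=0$, because $N\ge2$. By (3), the larger of the two risks is at least $A^2\|\Psi\|^2/2\gtrsim\min(\tau^2,(1+\Lambda)^{-2\beta})$. ∎

### A.4 Proof of Proposition 1

Condition (1) implies $K\le L'$. Summing it over the basis gives $K\sigma^2\le1$.

Let $\mu_V=b^\top\phi$ be the projection of $\mu$ onto $V$ in $L^2(p\,dz)$. Write $y_l=\mathbb E\hat y_l$ and $g_l=\mathbb E\hat g_l$. Since $r_l-\bar r\in V$,
$$y_l+g_l^\top b=\nu-\int r_l(\mu-\mu_V)p=\nu-\int\bar r(\mu-\mu_V)p=:\nu_V.$$
Thus $e_l=\hat y_l+\hat g_l^\top b-\nu_V$ has mean zero, and $\mathbb Ee_l^2\le(1+\int\mu_V^2p)/n_0\le2/n_0$.

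Let $G$ and $\hat G$ be the matrices with rows $g_l^\top$ and $\hat g_l^\top$, centered across locations. Let $\Pi$ be the projection onto $V$ in $L^2(dz)$. For $f=\xi^\top\phi$ we have $(G\xi)_l=\langle r_l-\bar r,\Pi(fp)\rangle$. Also $\|\Pi(fp)\|\ge\|f\|/2$, because $\langle fp,f\rangle\ge\|f\|^2/2$. By (1), the smallest singular value of $G$ is at least $2t$, where $t=\sigma\sqrt{L'}/4$.

We use the matrix Bernstein inequality [22, Theorem 1.6]. If $S_j$ are independent centered $d_1\times d_2$ matrices of operator norm at most $U$, and both $\sum\mathbb ES_jS_j^\top$ and $\sum\mathbb ES_j^\top S_j$ have operator norm at most $W$, then
$$\mathbb P\Big(\big\|\textstyle\sum_jS_j\big\|_{\rm op}\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2/2}{W+Ut/3}\Big).$$

The matrix with rows $(\hat g_l-g_l)^\top$ is such a sum, with one term per case. We may take $U=2C_0K/n_0$. Since $\int\phi\phi^\top p\preceq2I$ and $K\le L'$, we may take $W=2L'/n_0$. Moreover $K\sigma\le\sqrt{L'}$, so $Ut\le C_0L'/(2n_0)$. Centering does not increase the operator norm. Hence $\|\hat G-G\|_{\rm op}<t$ outside an event of probability at most $2L'e^{-cn_0\sigma^2}$.

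On that exceptional event the loss is at most 1. Off it, the smallest singular value of $\hat G$ is at least $t$, and the normal equations give $\hat b-b=-(\hat G^\top\hat G)^{-1}\hat G^\top e$. Thus $|\hat b-b|\le|e|/t$. Clipping cannot increase the loss, so
$$\int(\hat\mu-\mu)^2p\le2\inf_{f\in V}\|\mu-f\|^2+2|e|^2/t^2.$$
Finally, $\mathbb E|e|^2/t^2\le32/(n_0\sigma^2)$. ∎

### A.5 Upper bounds in Theorems 1 and 2

The observed label has risk at most $\tau^2\le1$ under any design. It therefore suffices to attain the second entry of each minimum, and only when that entry is below a constant. We treat $\mathcal M$ first.

*The space.* For an integer $m\ge1$, let $i(z)=\min(\lfloor mz\rfloor,m-1)$, taken coordinatewise, be the cell of $z$. Let $y(z)=mz-i(z)\in[0,1]^q$ be its local coordinate. Fix an orthonormal basis $\zeta_1,\dots,\zeta_d$ of the polynomials of degree at most $\lceil\beta\rceil$ on the cube. Let $V$ have the orthonormal basis
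$$\phi_{ij}(z)=m^{q/2}\,\zeta_j(y(z))\,\mathbb I\{i(z)=i\}.$$
Then $K=dm^q$ and $|\phi|\lesssim\sqrt K$. Taylor's theorem gives $\inf_{f\in V}\|\mu-f\|\lesssim m^{-\beta}$.

*The policies.* Let the *layer* $t(z)$ be the sum of the coordinates of $i(z)$. If $z\le z'$ coordinatewise, then either the two points share a cell or $t(z)<t(z')$.

Put $k=\lceil\eta m\rceil\le m$. For $s\in\{0,\dots,k-1\}$, call a cell *$s$-active* if its layer is congruent to $s$ modulo $k$. Let $I_s$ be the set of indices $(i,j)$ whose cell is $s$-active. These sets partition the basis, and $|I_s|\le dm^{q-1}\lceil m/k\rceil\le2K/k$.

Let $M$ be the power of two in $[2K/k,4K/k)$. Let $H^s$ consist of $|I_s|$ columns of an $M\times M$ Hadamard matrix, indexed by $I_s$. For each row $h$, define
$$B^\pm_{s,h}(z)=\frac14+\frac{y_1(z)+\dots+y_q(z)}{2q}\pm c_0\sum_{j=1}^dH^s_{h,(i(z),j)}\,\zeta_j(y(z))$$
on $s$-active cells, and $B^\pm_{s,h}=0$ elsewhere. Choose the constant $c_0>0$ so small that, for all choices of signs, this function lies in $[0,1]$ and is nondecreasing within each cell.

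Let $N_s(t)$ count the integers in $[0,t)$ that are congruent to $s$ modulo $k$. Our $L'=2kM\le8K$ policies are
$$r^\pm_{s,h}(z)=\frac14+\lambda\big[N_s(t(z))+B^\pm_{s,h}(z)\big],\qquad\lambda=\frac{\eta}{2q+2}.$$

*Admissibility.* On layer $t$, the bracket lies in
$$[N_s(t),\,N_s(t+1)]\subseteq\big[\lfloor t/k\rfloor,\ \lfloor t/k\rfloor+1\big].$$
The first interval shows that each policy is nondecreasing from one layer to the next, and hence monotone. The second shows that any two policies differ by at most $\lambda\le\eta$. Since $t/k\le q/\eta$, all values lie in $[1/4,3/4]$. Every policy belongs to $V$.

*Condition (1).* We have
$$r^+_{s,h}-r^-_{s,h}=2\lambda c_0m^{-q/2}\sum_{(i,j)\in I_s}H^s_{h,(i,j)}\phi_{ij}.$$
The columns of $H^s$ are orthogonal with squared length $M$. Hence, for $f\in V$,
$$\frac1{L'}\sum_l\langle r_l-\bar r,f\rangle^2\ge\frac1{2L'}\sum_{s,h}\langle r^+_{s,h}-r^-_{s,h},f\rangle^2=\frac{\lambda^2c_0^2}{km^q}\|f\|^2.$$
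So (1) holds with $\sigma^2\asymp\eta^2/(km^q)$.

*The resolution.* Put
$$m_*=\min\big\{L^{1/q},\ (n\eta^2)^{1/(2\beta+2q)},\ (n\eta)^{1/(2\beta+2q+1)}\big\},\qquad m=\lfloor m_*/(8d)\rfloor.$$
The rate to be attained is of order $m_*^{-2\beta}$, so we may assume $m\ge1$. Then $L'\le m_*^q\le\min(L,n)$. With $n_0=\lfloor n/L'\rfloor$,
$$\frac1{n_0\sigma^2}\lesssim\frac{km^{2q}}{n\eta^2}\le\frac{m^{2q}}{n\eta^2}+\frac{m^{2q+1}}{n\eta}\le2m^{-2\beta}.$$
Proposition 1 bounds the risk by a constant times $m^{-2\beta}+m^qe^{-cm^{2\beta}}\lesssim m_*^{-2\beta}$. This proves Theorem 2.

For Theorem 1, take $k=1$, delete $N_s$ from the policies, and delete the last entry of $m_*$. The policies then lie in $[1/4,1/4+\lambda]$. The same calculation applies without the term $m^{2q+1}/(n\eta)$. ∎

### A.6 Upper bound in Theorem 3

Let $J=\lfloor c_1\min(L^{1/q},\Lambda)\rfloor$ for a small constant $c_1\le1/3$. If $J=0$, the observed label attains the rate. Assume $J\ge1$, so that $\theta>0$ and $\Lambda\ge1$.

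*The space.* Let $V$ be the polynomials of total degree at most $J$, with the basis of products of normalized shifted Legendre polynomials. Then $K=\binom{J+q}{q}$ and $|\phi|\le(J+1)^q\le q!\,K$. Jackson's theorem on the cube [23, Chapter 5] gives $\inf_{f\in V}\sup|\mu-f|\lesssim J^{-\beta}$ for every $\mu$ satisfying our smoothness assumption.

*The policies.* For $w$ in the grid $\Gamma=\{1-\theta j/J:0\le j\le J\}^q$, put
$$\Phi_w(z)=\Big(\frac{1+w^\top z}{q+1}\Big)^J\in[0,1].$$
Use the policies $1/4+\eta\Phi_w/2$ together with the constant policy $1/4$. They lie in $\mathcal S_\theta\cap V$, take values in $[1/4,3/4]$, and differ by at most $\eta$. Their number is $L'=(J+1)^q+1\le(3J)^q\le L$.

*Condition (1).* For $|\alpha|\le J$, the coefficient of $w^\alpha$ in $(1+w^\top z)^J$ is a positive integer multiple of $z^\alpha$. We extract it by Lagrange interpolation on $\Gamma$. In one variable, the absolute values of the coefficients of all the Lagrange polynomials sum to at most
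$$\sum_{j=0}^J\frac{2^J(J/\theta)^J}{j!\,(J-j)!}\le(4e/\theta)^J.$$
Hence $z^\alpha$ is a combination of the $\Phi_w$ with absolute coefficient sum at most $(q+1)^J(4e/\theta)^{qJ}$.

The normalized shifted Legendre polynomial of degree $j$ has absolute coefficient sum $\sqrt{2j+1}\sum_i\binom ji\binom{j+i}i\le16^j$. So the monomial coefficients of any $f\in V$ have absolute sum at most $16^J\sqrt K\,\|f\|$. Together these bounds give, for a constant $C_2$,
$$f=\sum_{w\in\Gamma}c_w\Phi_w\qquad\text{with}\qquad\sum_w|c_w|\le(2/\theta)^{C_2J}\|f\|.$$
Taking the inner product with $f$ shows that $|\langle\Phi_w,f\rangle|\ge(\theta/2)^{C_2J}\|f\|$ for some $w$. Comparing that location with the constant one proves (1) with
$$\sigma^2=\frac{\eta^2(\theta/2)^{2C_2J}}{8L'}.$$

*The risk.* We have $n\ge n\eta^2=(2/\theta)^\Lambda\ge(2/\theta)^{J/c_1}$ and $L'\le2^{(q+1)J}$. For small enough $c_1$, it follows that $n\ge L'$ and that $n_0=\lfloor n/L'\rfloor$ satisfies $n_0\sigma^2\ge2^J$. Proposition 1 bounds the risk by a constant times
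$$J^{-2\beta}+2^{-J}+L'e^{-c2^J}\ \lesssim\ J^{-2\beta}\ \lesssim\ L^{-2\beta/q}+(1+\Lambda)^{-2\beta}.\qquad∎$$
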